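# ON THE IMPOSSIBILITY OF A GENERAL METHOD FOR MINIMIZING FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ and $1<p<d$. Given countably many Borel measurable numerical methods, each allowed any number of nested limits, we construct a smooth polyconvex integrand $g(x,u,\nabla u)$ of polynomial growth, for maps $u:(0,1)^d\to\mathbb R^{2d}$, on which all of them fail. Its integral is coercive and weakly lower semicontinuous on $W_0^{1,p}$ and has a unique minimizer, yet none of the methods finds the minimum value or the minimizer. For polyconvex integrands the restriction $p<d$ is necessary.

## 1. INTRODUCTION

The direct method shows that a coercive, weakly lower semicontinuous functional attains its minimum, but it does not say how to find it. Daniel [9, Theorem 3.1] proved that the minima of a discretization converge to the true minimum if the discretization is stable, consistent, and of uniform growth. In the calculus of variations he obtained consistency by assuming, among other things, that a minimizer is $C^1$. This leaves a basic question: can a convergent discretization be produced from the integrand under the hypotheses of the existence theorem alone?

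The Lavrentiev phenomenon [16] defeats the Ritz method, but decoupling, truncation, penalty and nonconforming methods overcome it for large classes of integrands [1, 4, 8, 15]. The negative results closest to our question [7, 14] concern Turing computability; they rule out error control rather than convergence. Some spectral problems are known to require several nested limits [6].

We show that the answer is no, however many limits are allowed. For maps from $(0,1)^d$ to $\mathbb R^{2d}$ and coercivity exponent $1<p<d$, the minimum is not a Borel function of the integrand. This holds even among smooth polyconvex integrands of polynomial growth whose integrals are weakly lower semicontinuous and have unique minimizers (Theorem 4.2). Without polyconvexity, semicontinuity or an upper growth bound, it holds for planar maps and every $p>1$ (Theorem 4.1). Our integrands are built for the purpose and depend on $x$ and $u$. We claim nothing about autonomous integrands, or about polyconvex ones with as many unknowns as variables.

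## 2. MINIMIZATION BY BOREL METHODS

Let $\Omega=(0,1)^d$ with $d\ge2$, let $1<p<\infty$, and let $E=W_0^{1,p}(\Omega;\mathbb R^m)$. Let $\mathcal G$ be the space of $C^\infty$ functions $g(x,u,\xi)$ on $\bar\Omega\times\mathbb R^m\times\mathbb R^{m\times d}$, with locally uniform convergence of all derivatives. Let $\mathcal G_p$ be the subset where $g\ge|\xi|^p$. For $g\in\mathcal G_p$ put
$$f_g(u)=\int_\Omega g(x,u,\nabla u)\,dx\in[0,\infty],\qquad \mu(g)=\inf_E f_g .$$
We call $g$ *polyconvex* if, for each $(x,u)$, it is a convex function of the minors of $\xi$.

**Definition 2.1.** A *method* is a Borel function $M:\mathcal G\to\mathbb R$.

**Remark.** Values of $g$ and of its derivatives are methods. Methods are closed under arithmetic, branching, countable infima and limits, where we assign the value $0$ if a limit fails to exist. So an algorithm that works from such values, with any number of nested limits, defines a method. There are only countably many such algorithms. A Borel function defined on only a subset of $\mathcal G$ extends to a method [12, Theorem 12.2], so a method may presuppose, for instance, that $f_g$ is lower semicontinuous.

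Let $\mathcal A=\{0,1\}^{\mathbb N}$, and write $\alpha|j$ for the first $j$ digits of $\alpha\in\mathcal A$. A *tree* $T$ is a set of finite binary words closed under taking initial segments. We write $T_j$ for its words of length $j$, and $[T]$ for its set of *branches*, the $\alpha$ with $\alpha|j\in T$ for all $j$. Trees form a compact metric space, two trees being close when they agree up to a large length.

**Definition 2.2.** A sequence $\alpha$ is *recurrent* if it contains infinitely many ones. $\mathcal U$ is the set of trees $T$ having exactly one recurrent branch, denoted $\alpha_T$.

The following is a form of a known inseparability theorem of Becker; see [12, §35].

**Proposition 2.1.** There is no sequence of Borel maps $H_i$ from trees to $\mathcal A$ such that $\alpha_T\in\{H_1(T),H_2(T),\dots\}$ for all $T\in\mathcal U$.

*Proof.* Given such maps, let $\mathcal S$ be the Borel set of trees $T$ for which some $H_i(T)$ is a recurrent branch of $T$. It contains $\mathcal U$, and it contains no tree without a recurrent branch.

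The recurrent sequences form a copy of the Baire space. Hence any Borel set $B\subset\mathcal A$ is the image of a relatively closed set $F$ of recurrent sequences under a continuous injection $e$ [12, Theorem 13.7]. For $y\in\mathcal A$ put
$$T(y)=\{\alpha|j:\ \alpha\in F,\ j\ge0,\ e(\alpha)|j=y|j\}.$$
This tree depends continuously on $y$, and its recurrent branches are the $\alpha\in F$ with $e(\alpha)=y$. Thus $B=\{y:T(y)\in\mathcal S\}$. All Borel subsets of $\mathcal A$ then lie in one level of the Borel hierarchy, contrary to [12, Theorem 22.4]. Q.E.D.

We can now state our general criterion. Put $\beta(x)=\prod_i x_i(1-x_i)$ and $\ell(y)=(1+\tanh y)/4$.

**Theorem 2.1.** Let $m\ge2$, let $T\mapsto g_T\in\mathcal G_p$ be continuous, and let $\Phi_\alpha\in E$, $\alpha\in\mathcal A$, satisfy:

1) if $T\in\mathcal U$, then $f_{g_T}(\Phi_{\alpha_T})<3/2$, and $f_{g_T}(u)>2$ for every other $u\in E$;

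2) the second component of $\Phi_\alpha$ is $V_2+t(\alpha)\beta$, where $V_2$ is fixed and $t:\mathcal A\to\mathbb R$ is continuous and injective.

Then for any countable family of methods there are $T\in\mathcal U$ and $a\in\{0,1\}$ such that, for $g=g_T+a\,\ell(u_2)$, the functional $f_g$ has a unique minimizer $\hat u$, and no method of the family returns either $\mu(g)$ or $\int\hat u_2$.

*Proof.* Since $0<\ell<1/2$, the unique minimizer is $\Phi_{\alpha_T}$ for both values of $a$. Suppose the conclusion fails. Then for each $T\in\mathcal U$ there are two possibilities. Either a method returns $\int(V_2+t(\alpha_T)\beta)$ for some $a$, or methods return both minima, whose difference is $\int\ell(V_2+t(\alpha_T)\beta)$.

Both integrals are continuous injective functions of $\alpha$ on the compact space $\mathcal A$, so they have Borel left inverses. Hence $\alpha_T$ is always among the values of countably many Borel functions of $T$. This contradicts Proposition 2.1. Q.E.D.

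## 3. MINIMIZATION OVER A RIGID FAMILY

To apply Theorem 2.1 we need a smooth, finite integrand that acts as an exact constraint. Following Manià [16], we penalize large gradients except near prescribed graphs, and, as in [10], we build the graphs and the penalty together by induction. The graphs will be very steep, in every direction, along curves that become dense. We shall see that a competitor must follow one graph along the whole of such a curve or essentially nowhere on it. This is akin to the incompatibility of gradients studied in [3].

Let $m\ge d$. Write $u=(w,v)$, where $w$ consists of the first $d$ components, and correspondingly $\xi=(\xi',\xi'')$. Put
$$\kappa=\max(p,2d),\qquad q=15d(\kappa+1).$$
For a large parameter $N$ put $R=N^{1/(\kappa+1)}$ and $\tau=N^{-6}$.

**Proposition 3.1.** Let $\Gamma\subset\Omega$ be a smooth compact embedded arc. There are $\varphi=\varphi_N\in C_c^\infty(\Omega;\mathbb R^d)$, supported in a fixed compact set, such that $\|\varphi\|_\infty$, $\|\nabla\varphi\|_\kappa$ and $|\operatorname{supp}\varphi|$ tend to zero as $N\to\infty$. Moreover, for each smooth $\Psi:\Omega\to\mathbb R^d$ and all large $N$, the map $z=\Psi+\varphi$ satisfies
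$$\tfrac12R|x-y|\le|z(x)-z(y)|\le2R|x-y|\tag{3.1}$$
in every ball of radius $3N^{-2}$ centered on $\Gamma$.

*Proof.* Extend $\Gamma$ slightly. Use tubular coordinates $(\sigma,y_1,\dots,y_{d-1})$ given by arc length and an orthonormal normal frame. With a fixed cutoff $\zeta$ equal to one near $\Gamma\times\{0\}$, set
$$\varphi=\frac RN\,\zeta(\sigma,Ny)\,\big((1+Ny_1)\cos N\sigma,\ (1+Ny_1)\sin N\sigma,\ Ny_2,\dots,Ny_{d-1}\big).$$
Then $|\nabla^i\varphi|\le CRN^{i-1}$ for $i=0,1,2$. The support has measure $O(N^{1-d})$, and $R^\kappa N^{1-d}\to0$. On $\Gamma$, $\nabla\varphi$ is $R$ times an orthogonal matrix. In a ball as in the statement, $\nabla z$ differs from the value of $\nabla\varphi$ at the center by at most $C+CR/N\le R/2$. Q.E.D.

**Proposition 3.2.** Let $z$ satisfy (3.1) in a ball $B$, and let $L\le R/48$. Let $\tilde w\in C^1(B;\mathbb R^d)$ satisfy $|\nabla\tilde w|\le3L$ wherever $|\tilde w-z|>\tau$. Call a point *close* if $|\tilde w-z|\le50\tau$ there. Suppose $x\in B$ sees two close points $y_1,y_2\in B$ under an angle of at least $60^\circ$, both at distance greater than $800\tau/R$. Then $x$ is close.

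*Proof.* Put $h=\tilde w-z$; we may assume $|h(x)|>\tau$. Let $x_i$ be the first point of the segment $[x,y_i]$ at which $|h|\le\tau$, or $y_i$ if there is none. Let $l=\max_i|x-x_i|$. The angle condition gives $|x_1-x_2|\ge l/2$. Therefore
$$Rl/4\le|z(x_1)-z(x_2)|\le|h(x_1)|+|h(x_2)|+6Ll,$$
and so $Rl/8\le|h(x_1)|+|h(x_2)|$.

This first gives $l\le800\tau/R$. Hence $x_i\ne y_i$, and $|h(x_i)|\le\tau$ for $i=1,2$. The same inequality now gives $l\le16\tau/R$, whence $|h(x)|\le\tau+(2R+3L)l\le49\tau$. Q.E.D.

Since the conclusion has the same constant as the hypothesis, this proposition can be iterated without loss.

Now fix $\Gamma$, a number $J\ge2$, and finitely many smooth maps $\Psi_s:\Omega\to\mathbb R^d$ with pairwise disjoint graphs. Put $w_s=\Psi_s+\varphi$, and let $U_i$ be the open $iN^{-2}$-neighborhood of $\Gamma$. For each set $S$ of indices choose a smooth $\pi_S(x,w)\in[0,1]$, vanishing for $x$ near $\partial\Omega$, such that

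- $\pi_S=0$ if $|w-w_s(x)|\le\tau/4$ for some $s\in S$;
- $\pi_S=1$ if $x\in U_3$ and $|w-w_s(x)|\ge\tau/2$ for all $s\in S$.

Fix a smooth convex $\Theta$ with $0\le\Theta(\xi)\le C|\xi|^d$, which vanishes for $|\xi|\le1$ and is at least $|\xi|^d$ for $|\xi|\ge2$. Put $\theta_L(\xi)=L^d\Theta(\xi/L)$.

**Proposition 3.3.** Let $N$ be sufficiently large and $1\le L\le R/48$. If $u\in E$ and
$$\int_\Omega|\nabla w|^{2d}+N^{14d}\pi_S(x,w)\,\theta_L(\nabla u)\,dx\le J,\tag{3.2}$$
then at least one of the following holds.

*(On)* For some $s\in S$, $|w-w_s|\le51\tau$ on $U_1$.

*(Off)* For each $c\in\Gamma$ there is $0<r\le1/N$ with $\int_{r<|x-c|<2r}|\nabla u|^d\le1/N$. Also $|w(x)-w(y)|\le4L|x-y|+N^{-3}$ for every straight segment $[x,y]\subset\Gamma$.

If (3.2) holds with $\theta_L$ replaced by $1$, then (On) holds.

*Proof.* By Morrey's inequality $w$ has a $C^{1/2}$ bound depending only on $J$ and $d$. Let $\tilde w$ be its mollification at radius $N^{-13}$. For large $N$ we have $|w(y)-\tilde w(x)|\le\tau/4$ whenever $|y-x|\le N^{-13}$. Let
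$$Z=\{x\in U_2:\ |\tilde w(x)-w_s(x)|\le\tau\text{ for some }s\in S\}.$$
If $x\in U_2\setminus Z$, then $\pi_S(y,w(y))=1$ for $|y-x|\le N^{-13}$. Since $|\nabla w|\le2L+\theta_L(\nabla u)$, we obtain
$$|\nabla\tilde w(x)|\le2L+CN^{13d}JN^{-14d}\le3L\qquad(x\in U_2\setminus Z).\tag{3.3}$$
If $\theta_L$ is replaced by $1$, such an $x$ would violate (3.2), so in that case $Z=U_2$.

Near $\Gamma$ the differences $w_s-w_{s'}$ are bounded away from zero independently of $N$. In a ball of radius $2N^{-2}$ centered on $\Gamma$, both $\tilde w$ and the $w_s$ oscillate by $O(1/N)$. So if such a ball contains a point that is close for $z=w_s$, with $s\in S$, no other index contributes to $Z$ there, and Proposition 3.2 applies in that ball. We distinguish two cases.

*Case 1: some closed ball of diameter $N^{-3}$ centered on $\Gamma$ contains two points of $Z$ at distance $\rho\ge N^{-5}$.* They belong to the same $s$, and $\rho/4>800\tau/R$. By Proposition 3.2, the closed ball of radius $\rho/4$ about their midpoint consists of close points.

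Suppose that any closed ball of radius $\rho/4$, with center $a\in U_1$, consists of close points. A point $x$ with $\rho/4<|x-a|\le3\rho/8$ sees the ends of a diameter perpendicular to $x-a$ under an angle of at least $2\arctan(2/3)>60^\circ$. Hence $x$ is close, and the center may be moved by up to $\rho/8$. As $U_1$ is connected, all its points are close. This gives (On).

*Case 2: in every such ball, $Z$ has diameter less than $N^{-5}$.* Given $c\in\Gamma$, one of the two annuli with $r=N^{-3}/5$ and $r=N^{-3}/20$ misses $Z$. On it $\pi_S=1$, so the integral of $|\nabla u|^d$ over it is at most $C(LN^{-3})^d+JN^{-14d}\le1/N$.

Cut a segment $[x,y]\subset\Gamma$ into at most $1+N^3|x-y|$ pieces of length at most $N^{-3}$. Between the first and last points of $Z$ in a piece, $\tilde w$ changes by at most $2\tau+2RN^{-5}\le N^{-4}$. On the rest of the piece (3.3) holds. Summing gives (Off). Q.E.D.

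For the next theorem we are given:

- a dense sequence $c_1,c_2,\dots$ in $\Omega$;
- a continuous function $\gamma\ge0$ on $\Omega$ and a number $\varepsilon>0$;
- real functions $b\in C^\infty(\Omega)\cap W_0^{1,\kappa}$ and $\psi_{k,n}\in C_c^\infty(\Omega)$, with $\|\psi_{k,n}\|_\infty\to0$ as $n\to\infty$ and $\sum_k\sup_n\|\nabla\psi_{k,n}\|_\kappa<\infty$.

**Theorem 3.1.** There are maps in $W_0^{1,\kappa}(\Omega;\mathbb R^d)$ of the form
$$w_\alpha=\Big(b+\sum_k\psi_{k,n(k,\alpha)}\Big)e_1+t(\alpha)\beta e_2+V,\qquad\alpha\in\mathcal A,$$
where $k$ runs from $1$ to the number of ones in $\alpha$. Here $t:\mathcal A\to[0,\varepsilon]$ is continuous and injective, $\|\nabla V\|_\kappa\le\varepsilon$, and $\nabla V=0$ a.e. off a set $Y$ with $\int_Y\gamma\le\varepsilon$.

There are also nonnegative $h_T(x,w,\xi)\in\mathcal G$, convex in $\xi$ and continuous in $T$, for which the following hold with $e_T(u)=\int|\nabla w|^{2d}+h_T(x,w,\nabla u)\,dx$.

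(a) If $\alpha\in[T]$, then $h_T(x,w_\alpha(x),\xi)=0$ for all $x$ and $\xi$.

(b) On no ball is $|\nabla w_\alpha|^q$ integrable.

(c) If $u\in E$ and $e_T(u)<\infty$, then either $w=w_\alpha$ for some $\alpha\in[T]$, or
$$\liminf_{r\to0}\int_{r<|x-c_i|<2r}|\nabla u|^d=0\quad\text{for every }i.\tag{3.4}$$

In addition, either one of the following can be arranged.

(d) $h_T\le C(1+|\xi|)^q$.

(d′) If $u\in E$ and $e_T(u)\le2$, then $w=w_\alpha$ for some $\alpha\in[T]$.

*Proof.* Start with $w_\emptyset=be_1$ and $\varepsilon_0=\varepsilon/2$, and fix a closed segment $I\subset\Omega$. Suppose that $\varepsilon_{j-1}$ and the $w_s$ for words of length $j-1$ are defined. Choose $n_j$ with $\|\psi_{k,n_j}\|_\infty\le\varepsilon_{j-1}$ for $k\le j$, and put
$$\Psi_{s0}=w_s,\qquad\Psi_{s1}=w_s+\psi_{k,n_j}e_1+\varepsilon_{j-1}\beta e_2,$$
where $k$ is the number of ones in $s1$. We shall always have $\varepsilon_i\le\varepsilon_{i-1}/3$, so the second components show that these maps have disjoint graphs over $\Omega$.

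Prolong $I$ to a smooth embedded arc $\Gamma_j$ through $c_1,\dots,c_j$. Apply Propositions 3.1 and 3.3 with $J=j+1$. This defines $\varphi_j$, the maps $w_s=\Psi_s+\varphi_j$ for words of length $j$, and cutoffs $\pi_{j,S}$. Take $N_j$ larger than its predecessors and so large that $N_j^{-2}<|I|$ and
$$R_j\ge48(j+1),\qquad\varepsilon_j:=\tau_j/20\le\varepsilon_{j-1}/3,$$
$$\max\Big(\|\varphi_j\|_\infty,\ \|\nabla\varphi_j\|_\kappa,\ \int_{\operatorname{supp}\varphi_j}\gamma\Big)\le\varepsilon_{j-1}.$$
Take $L_j=R_j/48$ for (d), and $L_j=j$ for (d′). Define
$$h_T=\sum_{j\ge1}N_j^{14d}\,\pi_{j,T_j}(x,w)\,\theta_{L_j}(\xi),$$
where for (d′) the factor $\theta_{L_1}$ is replaced by $1$. Since $L_j\ge j$, the sum is finite on bounded sets of $\xi$. Hence $h_T$ is smooth, convex in $\xi$, and continuous in $T$.

Put $w_\alpha=\lim w_{\alpha|j}$. It has the stated form, with $V=\sum\varphi_j$, $Y=\bigcup\operatorname{supp}\varphi_j$ and $t(\alpha)=\sum\alpha_j\varepsilon_{j-1}$. Moreover
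$$|w_\alpha-w_{\alpha|j}|\le3\sum_{i\ge j}\varepsilon_i\le\tau_j/4,\tag{3.5}$$
which proves (a).

By (3.1) and (3.5), $|w_\alpha(y)-w_\alpha(c_i)|\ge R_jN_j^{-2}/3$ when $j\ge i$ and $|y-c_i|=N_j^{-2}$. If $w_\alpha$ were in $W^{1,q}$ near $c_i$, Morrey's inequality would give $R_j\le CN_j^{2d/q}=CR_j^{2/15}$ for all large $j$. This proves (b).

If $e_T(u)<\infty$, Proposition 3.3 applies at every large stage $j$. If (Off) holds for all large $j$, we have (3.4). Otherwise (On) holds for infinitely many $j$, with words $s_j\in T_j$. Along a subsequence these converge to some $\alpha\in[T]$, and $w_{s_j}\to w_\alpha$ uniformly by (3.5). Thus $w(c_i)=w_\alpha(c_i)$ for all $i$, and $w=w_\alpha$ by continuity. This proves (c).

For (d), the $j$th term vanishes unless $R_j\le48|\xi|$. It is then at most $C|\xi|^{14d(\kappa+1)+d}$, and there are at most $|\xi|$ such terms.

For (d′), let $e_T(u)\le2$. Then (On) holds at stage $1$. If it holds at stage $j$, two points $x,y\in I$ at distance $N_j^{-2}$ satisfy
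$$|w(x)-w(y)|\ge R_jN_j^{-2}/3\ge16(j+1)N_j^{-2}.$$
But (Off) at stage $j+1$ would bound the left side by $(4j+5)N_j^{-2}$. So (On) holds at every stage, and we conclude as in (c). Q.E.D.

## 4. EXAMPLES

### I. Truncation.

We first recall when a method does exist. The argument is a standard one, in the spirit of [4, 8, 15], and is included to locate the threshold.

**Proposition 4.1.** There is a method that returns $\mu(g)$ for every $g\in\mathcal G_p$ that is convex in $\xi$. If $p\ge\min(d,m)$, it does so for every polyconvex $g\in\mathcal G_p$.

*Proof.* Let $g^k=\min(g,|\xi|^p+k)$. Its integral is continuous on $E$, so its infimum $\mu_k\le\mu(g)$ may be taken over a countable dense set of piecewise linear functions. Thus $\lim\mu_k$ is a method.

Take $u_k$ minimizing to within $1/k$. A subsequence converges weakly to some $u$, and its gradients generate a Young measure $\nu_x$. For each $l$ we have $\lim\mu_k\ge\iint g^l(x,u,\xi)\,d\nu_x\,dx$. By monotone convergence the same holds with $g$ in place of $g^l$. The mean of $\nu_x$ is $\nabla u(x)$, and for $p\ge\min(d,m)$ the mean of each minor is that minor of $\nabla u(x)$ [13]. Jensen's inequality gives $\lim\mu_k\ge f_g(u)\ge\mu(g)$. Q.E.D.

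The next two examples use balls $G_k=B(a_k,\rho_k)$ with $\rho_k\le2^{-k}\rho$, where $\rho<1$ is small. The closed doubled balls are disjoint, lie in $\Omega$, and converge to a boundary point. Let $\zeta_k$ be a cutoff equal to one on $G_k$ and supported in the doubled ball, with $|\nabla\zeta_k|\le C/\rho_k$. Let $\gamma_k\in C_c^\infty(G_k)$ satisfy $0\le\gamma_k\le C\rho_k^{-d}$ and $\int\gamma_k=3$. On $G_k$ we shall charge a fee unless $\alpha$ has at least $k$ ones.

In both examples $g\ge(1+|\xi|^2)^{p/2}$. The same $g$ therefore serves for all smaller exponents, and we are free to increase $p$.

### II. Nonconvex Integrands in the Plane.

**Theorem 4.1.** Let $d=m=2$ and $1<p<\infty$. For any countable family of methods there is $g\in\mathcal G_p$ such that $f_g$ has a unique minimizer $\hat u$, and no method of the family returns either $\mu(g)$ or $\int\hat u_2$.

*Proof.* We may assume $p\ge4$. Let
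$$b=\sum_kk\,\big((x-a_k)\cdot e_1\big)\,\zeta_k,\qquad\psi_{k,n}=\zeta_k\,\frac{\sin\nu x_1}{\nu},\quad\nu=n+\nu_k .$$
Put $\delta_k=2^{-k}\varepsilon$, with $\varepsilon<1$. Take $\nu_k$ so large that, for all $n$, $|\nabla\psi_{k,n}|\le2$ and the integral of $\gamma_k$ over $\{|\cos\nu x_1|\le\delta_k\}$ is at most $3\delta_k$. This is possible because $|\cos|\le\delta_k$ on less than the fraction $\delta_k$ of a period.

Apply Theorem 3.1 with $\gamma=\sum\gamma_k$ and option (d′). Let $H$ be smooth and supported in $[-1,1]$, with $0\le H\le H(0)=1$. Put
$$g_T=(1+|\xi|^2)^{p/2}+h_T+\sum_k\gamma_k(x)\,H\big((\xi_{11}-k)/\delta_k\big).$$
The sum is locally finite in $\xi$. Since $e_T\le f_{g_T}$, the inequality $f_{g_T}(u)\le2$ forces $u=w_\alpha$ with $\alpha\in[T]$.

If $\alpha$ has fewer than $k$ ones, the $(1,1)$ entry of $\nabla w_\alpha$ equals $k$ a.e. on $G_k\setminus Y$. The $k$th term then contributes at least $3-\varepsilon>2$. If $\alpha$ is recurrent, that entry equals $k+\cos\nu x_1$ there, for every $k$, and the whole sum contributes at most $4\varepsilon$.

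Finally, $\|\nabla w_\alpha\|_p\to0$ uniformly in $\alpha$ as $\rho,\varepsilon\to0$. For small $\rho$ and $\varepsilon$, Theorem 2.1 therefore applies with $\Phi_\alpha=w_\alpha$. Q.E.D.

### III. Lower Semicontinuous Polyconvex Integrals.

Let $m=2d$ and $d^2/(d+1)<p<d$. The fee on $G_k$ will now be avoided by opening small cavities in $v$. Ball and Murat [5] showed that such cavities destroy lower semicontinuity. We shall retain it by arranging that only one map of finite energy has cavities at all.

For $v\in W^{1,p}_{\rm loc}(\Omega;\mathbb R^d)$ the distributional determinant is
$$\langle\operatorname{Det}\nabla v,\eta\rangle=-\int v_1\det(\nabla\eta,\nabla v_2,\dots,\nabla v_d).$$
The integral converges because $v\in L_{\rm loc}^{\bar p}$ with $\bar p=p/(p-d+1)$. We use three known facts.

- It is unchanged when a constant is added to $v$, and it agrees with $\det\nabla v$ where $v$ is locally in $W^{1,d}$.
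- It is sequentially continuous under weak convergence in $W^{1,p}$ (see [2]).
- If it belongs to $L^1$, it equals $\det\nabla v$ (Müller [17]).

*The maps.* Let $\lambda_k=\rho_k^{-1/4}$ and $v_0=\sum\lambda_k(x-a_k)\zeta_k$. Then $v_0$ is smooth in $\Omega$, and $\int|\nabla v_0|^{2d}\le C\sum\rho_k^{d/2}$. Let $\delta\in(0,1)$, to be fixed below.

For each $j\ge k$ choose finitely many disjoint closed balls $\bar B(c,r)\subset G_k$ with $\lambda_kr\le\delta/j$, such that the integral of $\gamma_k$ over the uncovered set is at most $2^{-k}\delta$. Put
$$z_{k,j}(x)=\lambda_k\Big(\frac r{|x-c|}-1\Big)(x-c)$$
on each of these balls, and $z_{k,j}=0$ elsewhere. Then $|z_{k,j}|\le\delta/j$ and $\int|\nabla z_{k,j}|^p\le C\lambda_k^p\rho_k^d$. On each ball $v_0+z_{k,j}$ takes its values in a sphere, so its Jacobian vanishes a.e. there.

Let $X_j$ be the finite set of centers used in the $z_{k,i}$ with $k\le i\le j$, and let $X=\bigcup X_j$. Apply Theorem 3.1 with $b=\psi_{k,n}=\gamma=0$, with a dense sequence containing $X$, and with option (d). Set
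$$\Phi_\alpha=(w_\alpha,v_\alpha),\qquad v_\alpha=v_0+\sum_kz_{k,j(k)},$$
where $j(k)$ is the position of the $k$th one in $\alpha$. The term is omitted if there is no such position.

If $\alpha|j=\alpha'|j$, then $|v_\alpha-v_{\alpha'}|\le2/j$. Hence $\Phi_\alpha(x)$ is jointly continuous in $(x,\alpha)\in(\Omega\setminus X)\times\mathcal A$. Let $\Lambda$ be the closure of the union of the graphs of the $\Phi_\alpha$ over $\Omega\setminus X$. Since $\mathcal A$ is compact, the fiber of $\Lambda$ over each $x\in\Omega\setminus X$ is exactly $\{\Phi_\alpha(x):\alpha\in\mathcal A\}$.

*The integrand.* Choose smooth functions as follows.

- $\vartheta$ is convex, nondecreasing and Lipschitz, vanishes on $(-\infty,1/4]$, and has $\vartheta(1/2)=1$.
- $\chi:\mathbb R^d\to[0,1]$ vanishes for $|y|\le1$ and equals one for $|y|\ge2$.
- $\sigma_j(x)$ is $\prod_{c\in X_j}|x-c|^{2d}$ times a cutoff in $C_c^\infty(\Omega)$ that equals one at distance at least $1/j$ from $\partial\Omega$.
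- $P(x,u)\in[0,1]$ has zero set exactly $\Lambda$.

Define
$$g_T=(1+|\xi|^2)^{p/2}+|\xi'|^{2d}+(\det\xi'')^2+h_T+g_1+g_2+g_3+g_4,$$
where
$$g_1=\sum_k\gamma_k(x)\,\vartheta(\lambda_k^{-d}\det\xi''),\qquad g_2=K\zeta_1(x)\frac{|v-v_0(x)|^2}{1+|v-v_0(x)|^2},$$
$$g_3=\sum_j\omega_j\,\sigma_j(x)\,\chi\big(j(v-v_0(x))\big)\,|\xi''|^{2d},\qquad g_4=P(x,u)(1+|\xi'|^2)^{q/2}.$$
Here $g_1$ is the fee, and $g_2$ prevents a map without cavities from evading it cheaply. The term $g_3$ confines cavities to $X$, and $g_4$ ties $v$ to $w$.

*The constants.* First take $\rho$ and $\varepsilon$ so small that the first three terms of $g_T$ contribute less than $5/4$ at every $\Phi_\alpha$. The estimates above allow this independently of $\delta$.

Next take $K$ so large that, for $v\in W_0^{1,p}$,
$$\|\nabla v\|_p^p\le2\ \text{ and }\int g_2\le2\quad\Longrightarrow\quad\langle\operatorname{Det}\nabla v,\gamma_1\rangle\ge\tfrac32\lambda_1^d.\tag{4.1}$$
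If no such $K$ existed, a sequence of counterexamples would converge weakly to a map equal to $v_0$ on $G_1$. For that map the pairing is $3\lambda_1^d$, contradicting weak continuity.

Then take $\delta$ with $\vartheta(1)\delta+K\delta^2<1/8$.

Finally, at $v=v_\alpha$ the $j$th term of $g_3$ vanishes outside the balls belonging to the $z_{k,i}$ with $i\le j$. On these balls $\sigma_j|\nabla v_\alpha|^{2d}$ is bounded independently of $\alpha$. We can therefore take $\omega_j>0$ so small that $g_3$ contributes less than $1/8$ at every $\Phi_\alpha$, and that the series multiplying $|\xi''|^{2d}$ converges uniformly with all its derivatives.

**Proposition 4.2.** The $g_T$ belong to $\mathcal G_p$, depend continuously on $T$, are polyconvex, and satisfy $g_T\le C(1+|\xi|)^q$. If $\alpha$ is a recurrent branch of $T$, then $f_{g_T}(\Phi_\alpha)<3/2$. If $\alpha$ is not recurrent, then $f_{g_T}(\Phi_\alpha)=\infty$.

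*Proof.* The $k$th term of $g_1$ vanishes unless $\lambda_k\le C|\xi|$, and $\gamma_k\le C\lambda_k^{4d}$. Thus $g_1$ is smooth and at most $C|\xi|^{4d+1}$. The other terms clearly obey the growth bound, and every term is convex in $(\xi,\det\xi'')$.

For a recurrent branch, $h_T$ and $g_4$ vanish at $\Phi_\alpha$, while $g_1$ and $g_2$ contribute at most $\vartheta(1)\delta$ and $K\delta^2$. The total is less than $3/2$. If $\alpha$ is not recurrent, infinitely many terms of $g_1$ contribute $3\vartheta(1)\ge3$ each. Q.E.D.

**Proposition 4.3.** If $u\in E$ and $f_{g_T}(u)<\infty$, then either $u=\Phi_\alpha$ for a recurrent branch $\alpha$ of $T$, or $\operatorname{Det}\nabla v=\det\nabla v$.

*Proof.* Put $z=v-v_0$ and $z^i=\chi(iz)z$. The maps $y\mapsto\chi(iy)y$ are uniformly Lipschitz, and $|z^i-z|\le2/i$. The gradient of $z^i$ vanishes unless $|z|>1/i$, and there $\chi(jz)=1$ for all $j\ge2i$. Since $\int g_3<\infty$, it follows that $z^i$ is locally in $W^{1,2d}$ off a subset of $X$ that is locally finite in $\Omega$. In particular $z^i$ is continuous on $\Omega\setminus X$. By uniform convergence, so is a representative of $v$.

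We apply Theorem 3.1(c). Suppose first that $w=w_\alpha$ with $\alpha\in[T]$. If $P(x,u(x))>0$ at some $x\in\Omega\setminus X$, then $\int g_4<\infty$ makes $|\nabla w_\alpha|^q$ integrable near $x$, contrary to (b). Hence $u(x)=\Phi_{\alpha'}(x)$ for some $\alpha'$. The second component gives $t(\alpha')=t(\alpha)$, so $\alpha'=\alpha$. Thus $u=\Phi_\alpha$, and $\alpha$ is recurrent by Proposition 4.2.

Suppose instead that (3.4) holds. The function $\det\nabla z$ is locally integrable, because it differs from $\det\nabla v\in L^2$ by minors of $\nabla v$ of order less than $d$ with smooth coefficients. Fix $i$ and write $y=z^i$. Then $|\det\nabla y|\le C|\det\nabla z|$, and the distribution
$$D=\operatorname{Det}\nabla y-\det\nabla y$$
is supported in a locally finite subset of $X$.

Let $c$ be a point of this subset, and let $\eta$ be a test function supported near $c$. Multiplying $\eta$ by a cutoff that equals one on $B(c,r)$ and is supported in $B(c,2r)$ does not change $\langle D,\eta\rangle$. Let $\bar y$ be the mean of $y$ over $A_r=\{r<|x-c|<2r\}$. Then
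$$|\langle D,\eta\rangle|\le\frac Cr\int_{A_r}|y-\bar y||\nabla y|^{d-1}+C\int_{B(c,2r)}\big(|y-\bar y||\nabla y|^{d-1}+|\det\nabla y|\big).$$
By the Hölder and Poincaré inequalities, the first term is at most $C\int_{A_r}|\nabla y|^d$. This tends to zero along a sequence of radii, by (3.4). The second term tends to zero because $y\in L^{\bar p}$, $\nabla y\in L^p$ and $\det\nabla y\in L^1$ near $c$. Hence $D=0$.

As $i\to\infty$, dominated convergence gives $z^i\to z$ in $W^{1,p}$ and $\det\nabla z^i\to\det\nabla z$ in $L^1_{\rm loc}$; here we use that $\nabla z=0$ a.e. on $\{z=0\}$. Therefore $\operatorname{Det}\nabla z=\det\nabla z$. Finally,
$$\operatorname{Det}\nabla(z+v_0)-\operatorname{Det}\nabla z=\det\nabla(z+v_0)-\det\nabla z .$$
Indeed, this holds for smooth $z$, and both sides are continuous in $z\in W^{1,p}$, since the right side involves only minors of $\nabla z$ of order less than $d$. Thus $\operatorname{Det}\nabla v=\det\nabla v$. Q.E.D.

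**Proposition 4.4.** If $T\in\mathcal U$, then $f_{g_T}$ is weakly lower semicontinuous on $E$, and $f_{g_T}(u)>2$ for every $u\ne\Phi_{\alpha_T}$.

*Proof.* Sublevel sets are bounded, so it suffices to consider sequences $u_n\rightharpoonup u$ whose energies converge to a finite limit. If infinitely many $u_n$ equal $\Phi_{\alpha_T}$, there is nothing to prove.

Otherwise $\operatorname{Det}\nabla v_n=\det\nabla v_n$ for large $n$, by Proposition 4.3. These functions are bounded in $L^2$, so they converge weakly in $L^2$ to $\operatorname{Det}\nabla v$. By Müller's theorem this limit is $\det\nabla v$. Now $g_T$ is a nonnegative continuous function of $(x,u,\xi,\det\xi'')$, jointly convex in the last two arguments. By Ioffe's theorem [11], its integral is lower semicontinuous when $u_n$ converges strongly in $L^1$ and those two arguments converge weakly in $L^1$. This proves the first assertion.

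Suppose $u\ne\Phi_{\alpha_T}$ and $f_{g_T}(u)\le2$. Proposition 4.3 and (4.1) give $\int\gamma_1\det\nabla v\ge\frac32\lambda_1^d$. By Jensen's inequality, $g_1$ contributes at least $3\vartheta(1/2)=3$, a contradiction. Q.E.D.

Theorem 2.1 and the last three propositions now give our main result, since adding $a\,\ell(u_2)$ preserves polyconvexity, the growth bound and lower semicontinuity.

**Theorem 4.2.** Let $d\ge2$, $m=2d$ and $1<p<d$. For any countable family of methods there is a $C^\infty$ polyconvex integrand $g$ with
$$|\xi|^p\le g(x,u,\xi)\le C(1+|\xi|)^{15d(2d+1)}$$
such that $f_g$ is weakly lower semicontinuous on $W_0^{1,p}(\Omega;\mathbb R^m)$ and has exactly one minimizer $\hat u$, while no method of the family returns either $f_g(\hat u)$ or $\int\hat u_2$.

**Remark.** By Proposition 4.1, the theorem is false for every $p\ge d$.

**Remark.** Take $d,m,p$ as in Theorem 4.2. Consider countably many rules, each assigning to $g$ discrete functionals $f_n$ and approximate minimizers $p_n\hat u_n\in E$, as in [9]. Assume only that the numbers $\inf f_n$ and $\int(p_n\hat u_n)_2$ are Borel functions of $g$. Their limits are then methods. Hence there is one problem, coercive, lower semicontinuous and uniquely solvable, on which every one of these rules fails: $\inf f_n$ does not converge to the minimum, and $p_n\hat u_n$ does not converge to $\hat u$, even weakly. The discretization required by Daniel's convergence theorem therefore cannot be supplied, for this class of problems, by any Borel rule.
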